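# Critical moments of Markov jump linear systems with sampled mode observation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we find how many moments of a Markov jump linear system remain stable when its feedback gain is selected from samples of the mode. We assume that the mode is irreducible, that the closed loop with exact mode information is exponentially stable under arbitrary switching, and that arbitrary mismatch between mode and gain can cause exponential growth. We show that, as the sampling period $h$ tends to zero, $m$th mean stability is lost at $m\sim\kappa h^{-1}\log(1/h)$. The constant $\kappa$ is the stability threshold of an explicit finite family of matrices and depends on which transitions are possible, but not on their rates. We also obtain sharp asymptotics for i.i.d. sampling intervals that are bounded or have a Weibull-type tail of shape at least one. Among i.i.d. sampling laws with the same mean, periodic sampling is asymptotically the unique best one, and Poisson sampling or independent packet losses remove the logarithmic factor.

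## 1 Introduction

State-feedback controllers for Markov jump linear systems are usually designed on the premise that the mode is known at all times (Costa et al., 2013). If the mode is only sampled, then the controller can apply a wrong gain from a jump until the next sample. Ogura and Preciado (2016) recognized the resulting closed loop as a Markov regenerative switched linear system. They thereby reduced its $m$th mean stability, for an even $m$ and a given period $h$, to the Schur stability of a matrix. Their numerical example also indicates that the mean square decay rate of the ideal closed loop is recovered as $h\to0$.

However, such a recovery concerns one moment at a time. Even when every trajectory of the ideal closed loop decays, the sampled one can have unstable moments for arbitrarily small $h$. The order $m^*(h)$ at which they begin is a tail index, in the spirit of Kesten (1973) and de Saporta and Yao (2005), and it is natural to ask how fast it grows as $h\to0$. This question does not seem to have been considered. Sufficient bounds on the observation interval for a prescribed moment are given by Mao (2013), Li et al. (2020), and Lan et al. (2026). Randomly timed mode observations in discrete time are studied by Cetinkaya and Hayakawa (2015) and Ogura et al. (2018). Wen et al. (2026) find exact sampling thresholds for a scalar equation with Brownian feedback and no switching, and expand them as the order tends to zero. Ogura and Martin (2014) relate the high moments of a fixed system to its worst-case growth rate. These results do not determine $m^*(h)$, which lies in a regime where the limits $h\to0$ and $m\to\infty$ do not commute.

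In this paper, we compute the joint limit in every state dimension. It is the worst-case growth rate of a deterministic switched system in which each jump of the mode carries a price. Under the assumptions in the abstract, this gives the sharp asymptotics of $m^*(h)$ and shows that the largest admissible period behaves like $\kappa(\log m)/m$. The proof uses the extremal norms of Barabanov (1988), and borrows from Chatterjee and Liberzon (2007) the idea of charging a factor per switch and dominating the number of switches by a Poisson variable. For scalar systems with periodic sampling, our formula becomes a cycle ratio of the kind found in the max-plus asymptotics of Perron roots (Akian et al., 1998).

Section 2 states and proves the main result, and Section 3 applies it to several observation schemes. We write $\|\cdot\|$ for the Euclidean norm and $|\cdot|$ for a general norm on $\mathbb R^n$, with the same symbols for induced norms. The logarithmic norm $\mu(M)=\lim_{t\downarrow0}(|I+tM|-1)/t$ is sublinear and satisfies $\mu(M+cI)=\mu(M)+c$. A transition matrix of $dx/dt=M(t)x$ has norm at most $\exp\int\mu(M(t))\,dt$. For a set $\mathcal M$ of matrices, we let
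$$\Lambda(\mathcal M)=\inf_{|\cdot|}\ \sup_{M\in\mathcal M}\mu(M).$$
It is well known (see Barabanov, 1988; Wirth, 2002) that, for bounded $\mathcal M$, this is the worst-case growth rate
$$\Lambda(\mathcal M)=\lim_{t\to\infty}\frac1t\log\sup\|e^{t_kM_k}\cdots e^{t_1M_1}\|,\tag{1}$$
where the supremum is over all $k$, $M_l\in\mathcal M$, and $t_l\ge0$ with sum $t$. For a bounded block triangular family, it equals the largest of the rates of the diagonal blocks.

## 2 Critical moment characterization

This section defines the critical order and the deterministic system that governs it. Let $r$ be an irreducible time-homogeneous Markov process on $\{1,\dots,N\}$ with generator $Q$. Let $d(i,j)$ be the least number of jumps in which $r$ can move from $i$ to $j$, with $d(i,i)=0$. We write $E_j$ for expectation given $r_0=j$.

**Definition 1.** Let $\xi_0,\xi_1,\dots$ be independent copies of a positive random variable $\xi$ with mean one, independent of $r$. For $h>0$, let $\tau_0=0$ and $\tau_{k+1}=\tau_k+h\xi_k$. We call $[\tau_k,\tau_{k+1})$ the $k$th *gap*, and on it we let $q_t=r_{\tau_k}$. Given matrices $A_{ij}\in\mathbb R^{n\times n}$, we define
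$$\Sigma_h:\quad \frac{dx}{dt}=A_{r_tq_t}x,$$
and denote its transition matrix by $\Phi(t;s)$.

For the plant $dx/dt=A_{P,r}x+B_{P,r}u$ and the control $u=K_qx$, we have $A_{ij}=A_{P,i}+B_{P,i}K_j$. The periodic case $\xi\equiv1$ is the system of Ogura and Preciado (2016, Section 3.4). We let $\mathcal A=\{A_{ij}\}_{i,j}$, and we let $\mathcal A_0=\{A_{jj}\}_j$ be the matrices of the ideal closed loop.

**Definition 2.** For real $m>0$, let
$$\gamma_h(m)=\max_j\limsup_{t\to\infty}\frac1{mt}\log E_j[\|\Phi(t;0)\|^m].$$
The *critical order* of $\Sigma_h$ is $m^*(h)=\sup\{m>0:\gamma_h(m)<0\}$, where $\sup\emptyset=0$.

The function $\gamma_h$ is nondecreasing, and $\Sigma_h$ is exponentially $m$th mean stable exactly when $\gamma_h(m)<0$.

**Remark 3.** If $m^*(h)>0$, then it is also the critical order of the overshoot $Y=\sup_t\|\Phi(t;0)\|$. For $m<m^*(h)$, we have $E_j[Y^m]<\infty$ because $Y^m$ is at most a constant times $\sum_{k\ge0}\|\Phi(k;0)\|^m$. For $m>m^*(h)$, the convexity of $m\gamma_h(m)$ gives $\gamma_h(m)>0$, so that $E_j[Y^m]=\infty$ for some $j$.

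We consider two classes of sampling laws. To each we attach an exponent $\alpha$, a set $S$, and a function $\chi$.

- **(S1)** $\xi$ is bounded. Here $\alpha=\infty$, $S$ is the set of positive points in the support of $\xi$, and $\chi=0$.
- **(S2)** $-\log P(\xi\ge s)\sim bs^\alpha$ as $s\to\infty$, where $b>0$ and $1\le\alpha<\infty$. Here $S=(0,\infty)$ and $\chi(s)=bs^\alpha$.

Throughout the paper,
$$L=\log(1/h),\qquad \ell=hL^{1/\alpha}.$$

**Definition 4.** A *leg* from $j$ to $j'$ is a quadruple $(j,i,j',s)$ of three modes and a number $s\in S$. Its *duration* is $s$, its *matrix* is $sA_{ij}$, and its *price* is $d(j,i)+d(i,j')+\chi(s)$. A *loop* is a finite cyclic sequence of legs, each starting where the preceding one ends. It is *simple* if its legs start from distinct modes. The *pair* $(M,p)$ of a loop consists of its total matrix and its total price, both divided by its total duration. Let $\mathcal P$ consist of the pairs of all loops and the pairs $(A_{jj},0)$. For $\eta\ge0$, we define
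$$\lambda(\eta)=\Lambda(\{M-\eta pI:(M,p)\in\mathcal P\}).\tag{2}$$

A leg describes a gap of length $\ell s$ in which the mode moves quickly from $j$ to $i$, stays at $i$, and moves to $j'$ just before the next sample. The probability of such a gap is roughly $h$ raised to the price of the leg.

We can now state our main result.

**Theorem 5.** *Assume (S1) or (S2). Then, for every $\eta>0$,*
$$\lim_{h\to0}\gamma_h\Big(\frac{L^{1-1/\alpha}}{\eta h}\Big)=\lambda(\eta).\tag{3}$$
*Assume in addition that*

- **(C1)** $\Lambda(\mathcal A_0)<0$;
- **(C2)** $\Lambda(\mathcal A)>0$.

*Then there is a unique $\kappa\in(0,\infty)$ with $\lambda(1/\kappa)=0$, and*
$$m^*(h)\sim\kappa\,\frac{L^{1-1/\alpha}}h\qquad(h\to0).\tag{4}$$
*If moreover $\xi\equiv1$, then there is a constant $C$ such that, for all sufficiently small $h$,*
$$\kappa L-C\le h\,m^*(h)\le\kappa L+\kappa\log L+C.\tag{5}$$

Notice that $Q$ enters $\lambda$ only through $d$. Conditions (C1) and (C2) single out the case in which sampling alone creates the unstable moments. If $\Lambda(\mathcal A)<0$, then $m^*(h)=\infty$. If $\Lambda(\mathcal A_0)>0$, then (3) gives $m^*(h)=o(L/\ell)$. The example in Section 3.4 shows that the coefficients $0$ and $\kappa$ of $\log L$ in (5) cannot be replaced by better fixed multiples of $\kappa$.

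### 2.1 Proof

The proof has two parts. In Proposition 8, we bound the growth of every sample path by its total price. In Proposition 9, we construct rare sample paths that nearly attain this bound. We begin with two lemmas, the first of which makes our estimates uniform over norms.

**Lemma 6.** *For every square matrix $A$ and $c\in\mathbb R$, there is a number $a$ such that $|A|\le a$ in every norm for which $\mu(A)\le c$.*

**Proof.** The linear span of $\{e^{tA}:0\le t\le1\}$ is closed, so it contains $A=\lim_{t\downarrow0}(e^{tA}-I)/t$. Write $A$ as a finite sum $\sum c_ke^{t_kA}$ and take $a=\sum|c_k|e^{ct_k}$. ∎

Fix $s_0\in S$. Let $(A_{ij},p_{ij})$ be the pair of the one-leg loop $(j,i,j,s_0)$, and let $\bar p=\max p_{ij}$. We call a finite set $\mathcal F\subset\mathcal P$ *admissible* if it contains these pairs and the pairs $(A_{jj},0)$. We define $\lambda_{\mathcal F}$ by (2) with $\mathcal F$ in place of $\mathcal P$. This function is Lipschitz continuous. Since the matrix of every pair lies in the convex hull of $\mathcal A$, we have
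$$\max\{\Lambda(\mathcal A_0),\ \Lambda(\mathcal A)-\eta\bar p\}\le\lambda_{\mathcal F}(\eta)\le\lambda(\eta)\le\Lambda(\mathcal A).\tag{6}$$

**Lemma 7.**

1. *$\lambda$ is convex and nonincreasing. It tends to $\Lambda(\mathcal A)$ as $\eta\to0$ and to $\Lambda(\mathcal A_0)$ as $\eta\to\infty$.*
2. *$\lambda(\eta)$ is the supremum of $\lambda_{\mathcal F}(\eta)$ over admissible sets $\mathcal F$.*
3. *If $\xi\equiv1$, then the pairs of the simple loops form an admissible set $\mathcal F$ with $\lambda_{\mathcal F}=\lambda$.*

**Proof.** In any norm, a pair with $p>\bar p$ satisfies $\mu(M)-\eta p\le\max_{i,j}(\mu(A_{ij})-\eta p_{ij})$. We can therefore discard such pairs, which makes the family in (2) bounded. The logarithm of the norm of each product in (1) is then affine and nonincreasing in $\eta$. Hence $\lambda$ is convex and nonincreasing. The limit at zero follows from (6).

A leg with $i\ne j$ has price at least $1+\chi(s)$, and there is $c>0$ with $1+\chi(s)\ge cs$ on $S$. Thus, for a fixed norm and all large $\eta$, every pair satisfies $\mu(M)-\eta p\le\max_j\mu(A_{jj})$. Taking the infimum over norms and using (6), we obtain the limit at infinity.

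For the second statement, let $0<\epsilon\le1$. Represent each pair with $p\le\bar p$ by the vector $((c_{ij}),p)$, where $M=\sum c_{ij}A_{ij}$ is a convex combination. These vectors form a bounded set, so some admissible $\mathcal F$ contains an $\epsilon$-net of it in the 1-norm. Take a norm in which $\mu(M)-\eta p\le\lambda_{\mathcal F}(\eta)+\epsilon$ on $\mathcal F$. Then $\mu(A_{ij})\le\Lambda(\mathcal A)+1+\eta\bar p$, and Lemma 6 gives $|A_{ij}|\le a$ with $a$ independent of $\epsilon$. It follows that $\lambda(\eta)\le\lambda_{\mathcal F}(\eta)+(1+a+\eta)\epsilon$.

Finally, every loop splits into simple loops, and its pair is a convex combination of theirs. When $S=\{1\}$, there are finitely many simple loops, and $(A_{jj},0)$ is the pair of one of them. The third statement follows from the convexity of $\mu$. ∎

We will use the following elementary expansion. Suppose that $|A_{ij}|\le a$ for all $i,j$. If $X$ is the integral of $A_{r_tq_t}$ over an interval of length $D\le1$, then the transition matrix over this interval equals
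$$I+X+O(D^2)=e^X+O(D^2),\tag{7}$$
with constants depending only on $a$.

**Proposition 8.** *Let $\bar\eta>0$ and $\bar Q=\max_i|Q_{ii}|$. There is a constant $C$ such that the following holds for all sufficiently small $h$. Let $m,\epsilon>0$, $0\le\zeta\le\bar\eta$, and $\vartheta=m\zeta\ell/L$. If*
$$\omega:=E\big[(\exp(\bar Qh^{1-\vartheta}\xi)-1)\,e^{\vartheta\chi(\xi)}\big]<1-E[e^{-\epsilon mh\xi}],\tag{8}$$
*then $\gamma_h(m)\le\lambda(\zeta)+\epsilon+C\sqrt\ell$.*

**Proof.** Let $\lambda(\zeta)<\nu\le\lambda(\zeta)+1$, and take a norm such that
$$\mu(M)\le\nu+\zeta p\quad\text{for all }(M,p)\in\mathcal P.\tag{9}$$
By (6) and Lemma 6, the numbers $\nu$ and $|A_{ij}|$ are bounded independently of $\zeta$, $\nu$, and the norm. The constants below are therefore independent of these choices, as well as of $h$, $m$, $\epsilon$, and the sample path.

Let $\theta_k=r_{\tau_k}$ and $s_k=h\xi_k/\ell$, so that $s_k\in S$ almost surely. Let $J_k$ be the number of jumps of $r$ in $(\tau_k,\tau_{k+1}]$. Put $\pi_k=J_k+\chi(s_k)$ if $J_k>0$, and $\pi_k=0$ otherwise. Consider a group $G$ of consecutive gaps with total length $D_G$, and let $\pi_G=\sum_{k\in G}\pi_k$. We claim that, for any choice of a mode $i_k$ visited in each gap,
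$$\mu\Big(\sum_{k\in G}\ell s_kA_{i_k\theta_k}\Big)\le\nu D_G+\zeta\ell\pi_G+O(\ell).\tag{10}$$
A gap without jumps has $i_k=\theta_k=\theta_{k+1}$, and contributes at most $\nu\ell s_k$ by (9). The remaining gaps, if any, give legs $(\theta_k,i_k,\theta_{k+1},s_k)$ with prices at most $\pi_k$, each starting where the preceding one ends. One additional leg of duration $s_0$ closes them into a loop. Applying (9) to this loop and removing the additional leg, whose matrix and price are $O(1)$, we obtain (10).

We draw two consequences. First, (10) with $G=\{k\}$ bounds $\mu(A_{r_tq_t})$ throughout the $k$th gap. Integration gives
$$\log|\Phi(t;\tau_k)|\le\nu(t-\tau_k)+\zeta\ell\pi_k+O(\ell),\qquad\tau_k\le t\le\tau_{k+1}.\tag{11}$$
Second, the integral of $A_{r_tq_t}$ over $G$ is a convex combination of the sums in (10). If $D_G\le1$, then (7) shows that the transition matrix $\Phi_G$ over $G$ satisfies
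$$\log|\Phi_G|\le\nu D_G+\zeta\ell\pi_G+O(\ell+D_G^2).\tag{12}$$

Now let $\tau_k\le t<\tau_{k+1}$, and group the gaps in $[0,\tau_k)$ as follows. Each gap longer than $\sqrt\ell$ is a group by itself. Each maximal run of the other gaps is cut into groups with lengths in $(\sqrt\ell,2\sqrt\ell]$ and at most one shorter group. There are at most $2t/\sqrt\ell+1$ groups. Applying (11) to the long gaps and to $[\tau_k,t]$, and (12) to the other groups, we get
$$\log|\Phi(t;0)|\le(\nu+C\sqrt\ell)t+\zeta\ell(\pi_0+\dots+\pi_k)+C.\tag{13}$$

Let $Z_k=e^{m\zeta\ell\pi_k}$. Since $L\chi(s_k)=\chi(\xi_k)$, we have $Z_k=h^{-\vartheta J_k}e^{\vartheta\chi(\xi_k)}$ when $J_k>0$. Given $\xi_k$ and the history up to $\tau_k$, the variable $J_k$ is stochastically dominated by a Poisson variable with mean $\bar Qh\xi_k$. Hence, given this history, the mean of $Z_k1_{\{J_k>0\}}$ is at most $\omega$. The conditional mean of $Z_k$ is thus at most $1+\omega$, and that of $e^{-\epsilon mh\xi_k}Z_k$ is at most $\varrho:=E[e^{-\epsilon mh\xi}]+\omega<1$. Using $1_{\{\tau_k\le t\}}\le e^{\epsilon m(t-\tau_k)}$, we obtain
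$$\sum_{k\ge0}E_j[1_{\{\tau_k\le t\}}Z_0\cdots Z_k]\le e^{\epsilon mt}\,\frac{1+\omega}{1-\varrho}.$$
Together with (13), this gives $\gamma_h(m)\le\nu+\epsilon+C\sqrt\ell$. We conclude by letting $\nu\downarrow\lambda(\zeta)$. ∎

The next proposition gives the opposite estimate.

**Proposition 9.** *Let $\mathcal F$ be admissible and $\bar\eta>0$. There is a constant $C$ with the following property. Let $\delta\in(0,1/2)$ be a constant or, if $\xi\equiv1$, possibly $\delta=1/L$. Then, for all sufficiently small $h$ and all $m>0$ such that*
$$\zeta:=\frac{L+\log(1/\delta)}{m\ell}\le\bar\eta,$$
*we have $\gamma_h(m)\ge\lambda_{\mathcal F}(\zeta)-C\delta$.*

Its proof relies on the following consequence of Barabanov's theorem. We call a family of matrices irreducible if it has no common invariant subspace other than $\{0\}$ and the whole space.

**Lemma 10.** *Let $\mathcal M$ be finite and irreducible, and let $\nu=\Lambda(\mathcal M)$. There is a norm such that $\mu(M)\le\nu$ on $\mathcal M$ and, for each $x$, some $M\in\mathcal M$ satisfies $|x+tMx|\ge(1+\nu t)|x|$ for all $t\ge0$.*

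**Proof.** Consider the solutions of $dx/dt=M(t)x$, where $M(\cdot)$ is measurable with values in the convex hull of $\mathcal M$. By Barabanov (1988) (see also Wirth, 2002), there is a norm in which every solution satisfies $|x(t)|\le e^{\nu t}|x(0)|$, and from every initial point some solution satisfies this with equality for all $t\ge0$. The inequality gives $\mu(M)\le\nu$. The equality and the convexity of the norm give
$$\max_{M\in\mathcal M}|x+tMx|\ge(1+\nu t)|x|-O(t^2).$$
Some $M$ attains this maximum along a sequence $t\downarrow0$. The convex function $t\mapsto|x+tMx|$ then has right derivative at least $\nu|x|$ at zero, which proves the claim. ∎

**Proof of Proposition 9.** In a suitable basis, $\mathcal A$ is block triangular with irreducible diagonal blocks. The number $\lambda_{\mathcal F}(\zeta)$ is the largest of its values for these finitely many blocks, and $\gamma_h(m)$ is at least its value for each block. We can therefore assume that $\mathcal A$ is irreducible.

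The family $\{M-\zeta pI:(M,p)\in\mathcal F\}$ is then irreducible as well. Let $\nu=\lambda_{\mathcal F}(\zeta)$ and take the norm of Lemma 10. By (6) and Lemma 6, $\nu$ and $|A_{ij}|$ are uniformly bounded. Put $L'=L+\log(1/\delta)$ and $D=\sqrt\ell$. For small $h$ we have $\delta L\ge1$ and $D\le\delta$, and hence $h\le\ell\le\delta D$. The constants in $O(\cdot)$ below do not depend on $h$, $m$, or $\delta$, although the threshold for $h$ may depend on $\delta$.

We first estimate the probability of a leg. We say that a gap of length $\tau$ starting in mode $j$ *realizes* $(j,i,j',s)$ if

- $|\tau-\ell s|\le\delta\ell s$;
- the mode equals $i$ outside the first and the last $\delta\tau$ time units of the gap;
- the mode at the end of the gap is $j'$.

Only finitely many legs will be used. The first requirement has probability one if $\xi\equiv1$. For constant $\delta$, it has a fixed positive probability under (S1). Under (S2), its probability is at least
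$$P(\xi\ge L^{1/\alpha}s)-P(\xi\ge(1+\delta)L^{1/\alpha}s)=h^{\chi(s)+o(1)}.$$
There is $c>0$ such that $P(r_t=i\mid r_0=j)\ge ct^{d(j,i)}$ for all $i,j$ and $0<t\le1$. Given the first requirement, the other two therefore hold with probability at least a constant times $(\delta h)^{d(j,i)+d(i,j')}$. Thus, for small $h$, a leg with price $\pi$ is realized with probability at least
$$\exp(-L'\pi-O(\delta L)).\tag{14}$$
The integral of $A_{r_tq_t}$ over such a gap is $\ell sA_{ij}+O(\delta\ell)$.

We next define a *round*, starting at a sampling instant with state $x\ne0$ and mode $j_0$. By Lemma 10, we can select the first pair $(M,p)$ in a fixed ordering of $\mathcal F$ such that
$$|x+D(M-\zeta pI)x|\ge(1+\nu D)|x|.\tag{15}$$
There are two cases.

- Suppose that $(M,p)=(A_{jj},0)$. The round *succeeds* if one gap realizes $(j_0,j_0,j,s_0)$, and the next $\lfloor D/h\rfloor$ gaps contain no jump and have total length within $\delta D$ of $D$. The probability of the latter event tends to one. Indeed, the condition on the length is automatic if $\xi\equiv1$ and follows from the law of large numbers otherwise, while $D\to0$.
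- Otherwise, fix a loop with pair $(M,p)$, starting mode $j$, and total duration $s$. The round *succeeds* if one gap realizes $(j_0,j_0,j,s_0)$ and the following gaps realize $\lfloor D/(\ell s)\rfloor$ repetitions of this loop.

In both cases, (14) and the identity $L'/\ell=m\zeta$ show that the conditional probability of success, given the past, is at least
$$\exp\Big(-\frac{L'D}\ell\,(p+O(\delta))\Big)=\exp(-mD(\zeta p+O(\delta))).\tag{16}$$

A successful round has length $D+O(\delta D)$, and the integral of $A_{r_tq_t}$ over it is $DM+O(\delta D)$. By (7), its transition matrix is
$$I+DM+O(\delta D)=e^{\zeta pD}\big(I+D(M-\zeta pI)\big)+O(\delta D).$$
By (15), it multiplies $|x|$ by at least $\exp(D(\nu+\zeta p-O(\delta)))$. When we multiply the $m$th power of this factor by (16), the price cancels and $\exp(mD(\nu-O(\delta)))$ remains, whichever pair was selected.

Start with $|x(0)|=1$ and run rounds one after another. Let $H_k$ be the event that the first $k$ rounds succeed, and let $T_k$ be the time at which they end. Successive conditioning gives
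$$E_j[|x(T_k)|^m1_{H_k}]\ge\exp(kmD(\nu-O(\delta))).$$
On $H_k$ we have $T_k=kD+O(\delta kD)$, and hence $|x(kD)|\ge e^{-O(\delta kD)}|x(T_k)|$. Letting $k\to\infty$ yields $\gamma_h(m)\ge\nu-O(\delta)$. ∎

**Proof of Theorem 5.** Let $m=L/(\eta\ell)$, which is the order in (3). Fix $\epsilon>0$ and $0<\zeta<\eta$. In Proposition 8, we then have $\vartheta=\zeta/\eta<1$. Under either (S1) or (S2), $E[e^{u\xi+\vartheta\chi(\xi)}]$ is finite for small $u>0$, so that $\omega\to0$ by dominated convergence. Since $mh\ge1/\eta$ for small $h$, condition (8) eventually holds. Thus $\limsup\gamma_h(m)\le\lambda(\zeta)+\epsilon$, and the continuity of $\lambda$ gives $\limsup\gamma_h(m)\le\lambda(\eta)$.

In Proposition 9 with constant $\delta$, we have $\zeta\to\eta$, and hence $\liminf\gamma_h(m)\ge\lambda_{\mathcal F}(\eta)-C\delta$. We let $\delta\to0$ and apply the second statement of Lemma 7 to obtain (3).

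Assume (C1) and (C2). By Lemma 7, $\lambda$ is a convex nonincreasing function that passes from positive to negative values. It therefore has a unique zero $\eta_0=1/\kappa>0$. Now (4) follows from (3) and the monotonicity of $\gamma_h$.

Finally, let $\xi\equiv1$ and $c=-\lambda(\eta_0+1)>0$. By convexity,
$$\lambda(\eta_0+u)\le-cu,\qquad\lambda(\eta_0-u)\ge cu$$
for small $u\ge0$. In Proposition 8, take
$$\zeta=\eta_0+\frac1L,\qquad m=\frac{L-R}{\zeta h},\qquad\epsilon=\frac c{2L}.$$
Then $\omega=\exp(\bar Qe^{-R})-1$ and $\epsilon mh\to c\kappa/2$. For a large fixed $R$ and small $h$, condition (8) holds and $\gamma_h(m)\le-c/(2L)+C\sqrt h<0$. This proves the first inequality in (5).

In Proposition 9, take the set $\mathcal F$ from the third statement of Lemma 7, together with
$$\delta=\frac1L,\qquad\zeta=\eta_0-\frac RL,\qquad m=\frac{L+\log L}{\zeta h}.$$
Then $\gamma_h(m)\ge(cR-C)/L>0$ for a large fixed $R$ and small $h$. This proves the second inequality. ∎

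## 3 Applications

In this section, we use Theorem 5 to find the admissible sampling period (Section 3.1), to compare sampling laws (Section 3.2), and to treat controllers that also sample the state (Section 3.3). We close with an example. Throughout, we assume (C1) and (C2), and we write $\lambda_1$ and $\kappa_1$ for $\lambda$ and $\kappa$ in the periodic case.

### 3.1 Periodic mode observation

Let $h^*(m)=\inf\{h>0:\gamma_h(m)\ge0\}$, so that every period below $h^*(m)$ gives exponential $m$th mean stability.

**Corollary 11.** *If $\xi\equiv1$, then there is a constant $C'$ such that, for all large $m$,*
$$\frac{\kappa_1(\log m-\log\log m)-C'}m\le h^*(m)\le\frac{\kappa_1\log m+C'}m.$$

**Proof.** When $h$ equals either bound, we have $L=\log m-\log\log m-\log\kappa_1+o(1)$ and $\log L=\log\log m+o(1)$. Take $C'$ large. At the upper bound, (5) gives $m>m^*(h)$. At the lower bound, we have $m<(\kappa_1L-C)/h$. This inequality persists for smaller $h$, and it implies $m<m^*(h)$ by (5). ∎

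**Remark 12.** By Lemma 7, finding $\kappa_1$ is a stability problem for finitely many matrices. For instance, if some $P\succ0$ satisfies $M^\top P+PM\preceq2\eta pP$ for the pairs of all simple loops, then $\kappa_1\ge1/\eta$. If $n=1$, then $1/\kappa_1$ is the largest ratio $M/p$ over simple loops with $p>0$. With two modes, this gives
$$\kappa_1=\frac2{\max\{A_{12},0\}+\max\{A_{21},0\}}.$$
When $A_{12}<0<A_{21}$, the critical loop is an excursion $1\to2\to1$ inside one gap, which the samples never reveal.

### 3.2 Random mode observation

Antunes and Hespanha (2023) show that evenly spaced state samples are optimal for $h_2$ and $h_\infty$ control of time-invariant systems. The next corollary is a counterpart for mode samples and the critical order. It requires neither (S1) nor (S2).

**Corollary 13.** *Let $\xi$ be any positive random variable with mean one, and let $\bar s\in[1,\infty]$ be its essential supremum. Then*
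$$\limsup_{h\to0}\frac{h\,m^*(h)}L\le\frac{\kappa_1}{\bar s}.$$
*In particular, unless $\xi\equiv1$, the critical order is smaller than under periodic sampling for all small $h$. It is of order $L/h$ if and only if $\xi$ is bounded.*

**Proof.** Define $\alpha$, $S$, and $\chi$ as in (S1). Neither (6) nor the proof of Proposition 9 uses the boundedness of $\xi$. Take any $s_0\in S$, and let $\mathcal F$ consist of the pairs of the simple loops whose legs all have duration $s_0$. Then $\lambda_{\mathcal F}(\eta)=\lambda_1(\eta/s_0)$, which is positive for $0<\eta<s_0/\kappa_1$. For such $\eta$, Proposition 9 with a small constant $\delta$ gives $m^*(h)\le L/(\eta h)$ for small $h$. We obtain the inequality by letting $\eta\to s_0/\kappa_1$ and $s_0\to\bar s$. The other statements follow from it and (4). ∎

Bounded regeneration intervals, which Ogura and Preciado (2016) assume in their stability theorem, are thus exactly what preserves the full logarithmic factor. With an exponential tail, this factor disappears, as does the dependence on the transition graph.

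**Corollary 14.** *Assume (S2) with $\alpha=1$. Then $m^*(h)\sim b/(\beta h)$, where $\beta$ is the unique positive zero of*
$$g(u)=\Lambda(\mathcal A_0\cup\{A_{ij}-uI\}_{i,j}).$$

**Proof.** The pair of every loop has $p\ge b$. In any norm, it therefore satisfies $\mu(M)-\eta p\le\max_{i,j}\mu(A_{ij})-\eta b$. The one-leg loops $(j,i,j,s)$ approach this bound as $s\to\infty$. Hence $\lambda(\eta)=g(b\eta)$, and (4) applies. ∎

For Poisson sampling, we obtain $m^*(h)\sim1/(\beta h)$. Suppose instead that the mode is sent every $h_0$ time units, and that each packet after the initial one is lost independently with a fixed probability $\varepsilon\in(0,1)$. Then $h=h_0/(1-\varepsilon)$ and $b=\log(1/\varepsilon)/(1-\varepsilon)$, so that
$$m^*\sim\frac{\log(1/\varepsilon)}{\beta h_0}.$$
Any positive loss probability therefore changes the order of growth of $m^*$.

### 3.3 Observation of both the state and the mode

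Much of the literature following Mao (2013) also holds the state between samples. Let $\Sigma_h'$ be the closed loop of the plant $dx/dt=A_{P,r}x+B_{P,r}u$ with the control $u(t)=K_{q_t}x(\tau_k)$ on the $k$th gap. We keep $A_{ij}=A_{P,i}+B_{P,i}K_j$, and define $\gamma_h$ and $m^*$ through the linear map $x(0)\mapsto x(t)$.

**Corollary 15.** *Assume (S1), and assume that $\mathcal A$ generates $\mathbb R^{n\times n}$ as an algebra. Then Theorem 5 holds for $\Sigma_h'$ with the same $\lambda$ and $\kappa$.*

**Proof.** The family $\mathcal A$ is irreducible, so the block reduction in Proposition 9 is not needed. The matrices $A_{P,i}$ and $B_{P,i}K_j$ are polynomials in the members of $\mathcal A$, and hence are uniformly bounded in all the norms used in Section 2.1. All gaps have length $O(h)$. Within each of them, Gronwall's inequality gives
$$x(t)=\Big(I+\int_{\tau_k}^tA_{r_sq_s}\,ds+O((t-\tau_k)^2)\Big)x(\tau_k).$$
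Multiplying these expansions gives (7) for unions of consecutive gaps. They also give (11), since both its left side and $\nu(t-\tau_k)$ are $O(h)$. Finally, they show that $\log|x(t)|$ changes by $O(|t-t'|+h)$ between any two times $t$ and $t'$. These are the only properties of the dynamics used in Propositions 8 and 9. ∎

Under these assumptions, sampling the state does not affect the critical order to leading order.

### 3.4 Example

Let $N\ge2$, and let $r$ move along the cycle $1\to2\to\cdots\to N\to1$ with unit rates. Consider the scalar plant $dx/dt=x-u$ in mode $1$ and $dx/dt=-x+u$ in the other modes. Take $K_1=2$ and $K_j=0$ for $j\ne1$. Then $A_{ij}=1$ if exactly one of $i$ and $j$ equals $1$, and $A_{ij}=-1$ otherwise. The ideal closed loop is simply $dx/dt=-x$. Under Poisson sampling, Corollary 14 gives $m^*(h)\sim1/h$ for every $N$.

Under periodic sampling, we can compute further terms directly. Let $W_{jj'}=E_j[\Phi(h;0)^m1_{\{r_h=j'\}}]$. Since $E_j[\Phi(kh;0)^m]$ is the $j$th row sum of $W^k$, the system is exponentially $m$th mean stable if and only if $W$ is Schur stable. For integer $m$, $W$ is the transpose of the matrix of Ogura and Preciado (2016).

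Fix $z\in\mathbb R$ and let $y=mh=(N/2)L+\log L+z$. Integrating over the jump times, we find, for $j,j'\ge2$ and $h\to0$,
$$W_{1j}\sim\frac{h^{j-1}e^y}{2y\,(j-2)!},\qquad W_{j1}\sim\Big(\frac h{2y}\Big)^{N-j+1}e^y,$$
while $W_{11}$ and $h^{j-j'}W_{jj'}$ are $O(e^{-y}+h^Ne^y)$. In the two equivalences, paths with an extra revolution are negligible because they carry an additional factor $h^N$.

Let $v_1=1+N/2$ and $v_j=j$ for $j\ge2$. The matrix with entries $h^{v_j-v_{j'}}W_{jj'}$ is similar to $W$ and converges as $h\to0$. The nonzero entries of its limit are $e^z/(N(j-2)!)$ in the positions $(1,j)$ with $j\ge2$, and $e^z/N$ in the position $(N,1)$. The spectral radius of $W$ therefore tends to $e^z/(N\sqrt{(N-2)!})$, and we conclude that
$$h\,m^*(h)=\frac N2L+\log L+\log\big(N\sqrt{(N-2)!}\big)+o(1).$$

Thus $\kappa_1=N/2$, and the coefficient of $\log L$ equals $(2/N)\kappa_1$. The case $N=2$ attains the upper bound in (5) up to a constant. Large values of $N$ show that no fixed positive multiple of $\kappa_1\log L$ can be added to the lower bound.

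## 4 Conclusion

We have determined the order at which mean stability is lost when an irreducible mode is sampled at a high rate. The result covers closed loops that satisfy (C1) and (C2) and sampling laws that satisfy (S1) or (S2). The critical order is asymptotic to $\kappa h^{-1}(\log(1/h))^{1-1/\alpha}$, where $\kappa$ is the stability threshold of a deterministic switched system with priced jumps. Periodic sampling is asymptotically optimal among i.i.d. laws with the same mean. We have not determined the critical order in the boundary cases $\Lambda(\mathcal A_0)=0$ and $\Lambda(\mathcal A)=0$.
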